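# Dynamic Control of Infeasibility for Lipschitz Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem of Siqueira and Gomes for the Dynamic Control of Infeasibility method requires twice continuously differentiable functions and bounded multiplier estimates. It gives one stationary accumulation point, unless three further conditions hold. We propose a first-order variant of the method for problems whose objective function and constraints, equalities included, are only locally Lipschitz. If the iterates are bounded and the restoration always succeeds with a step of the order of the infeasibility, then every accumulation point satisfies the KKT conditions, written with the Clarke subdifferential of the Lagrangian. If the functions are also semialgebraic, the whole sequence converges. An approximate form of Clarke's multiplier rule is attained, with infeasibility $\mathcal O(\delta)$, after $\mathcal O(\delta^{-1}\varepsilon^{-3})$ expected evaluations and $\mathcal O(\delta^{-1})$ restorations.

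**Keywords** nonlinear programming · nonsmooth constraints · trust cylinders · global convergence · Łojasiewicz inequality

**Mathematics Subject Classification** 65K05 · 90C30 · 49J52

## 1 Introduction

This paper strengthens the global convergence theory of the Dynamic Control of Infeasibility (DCI) method, introduced by Bielschowsky and Gomes [5] and extended to inequalities by Siqueira and Gomes [20]. Theorem 1 of [20] assumes $C^2$ functions, short restorations, small second order corrections, and bounded iterates, multipliers and Hessian approximations. It guarantees one stationary accumulation point. Stationarity of the others depends on conditions (3.25)–(3.27) of that paper.

We keep only the assumptions on the iterates and on the restoration, and let the functions be locally Lipschitz. For a variant of DCI, we prove that every accumulation point is stationary and give a complexity bound. For semialgebraic problems, we prove that the whole sequence converges. The variant uses only first derivatives and, unlike the original method, penalizes the infeasibility outside its inner cylinder.

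For smooth problems, KKT limit points are known under weak constraint qualifications [3], including the error bound condition [2]. For Lipschitz inequalities, Curtis and Overton [10] obtain stationary points of an exact penalty function. Grimmer and Jia [16], whose work is the closest to ours, find approximate Fritz John points at the rate known for unconstrained problems [11, 23]. They find approximate KKT points under a condition of Mangasarian–Fromovitz type, which fails for an equality written as two inequalities. Nonsmooth equalities are treated in [21, 22], using additional structure and regularity conditions on the constraint derivatives.

We know of no earlier method that reaches KKT points with arbitrary Lipschitz equalities when short restorations are the only regularity assumed. Section 5 shows that neither exact penalty stationarity nor local minimization of the quadratic penalty suffices in this setting. Convergence of the whole sequence on semialgebraic problems is known for descent methods with a relative error condition [4], for SQP methods with smooth constraints [8], and for certain subgradient sequences [19]. These results do not cover our steps, which combine gradients taken at different points.

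Several of our tools are borrowed. The tangential step is Goldstein's [15], computed essentially as in [11, 23]. Adjusting a penalty parameter after a restoration is standard in inexact restoration [13]. The passage from one accumulation point to all of them follows an argument used by Kiwiel [17] for gradient sampling.

Section 2 describes the method. Section 3 contains the global convergence theorem, the complexity bound, and a related result for the original algorithm. Section 4 deals with semialgebraic problems, Section 5 gives two examples, and Section 6 concludes.

## 2 The Method

We consider the problem
$$\min\ f(x)\qquad\text{s.t.}\qquad c_E(x)=0,\quad c_I(x)\ge 0, \tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c=(c_E,c_I):\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Norms without a subscript are Euclidean, and $B(x,\delta)$ is a closed ball. By Rademacher's theorem, almost every point belongs to the set $\mathcal D$ where $f$ and $c$ are differentiable.

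For a locally Lipschitz function $\varphi$, let $\partial\varphi$ be the Clarke subdifferential [9], and let $\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial\varphi(y)$. Since $\partial\varphi$ is upper semicontinuous with compact convex values,
$$x_i\to x,\quad\delta_i\to0,\quad g_i\in\partial_{\delta_i}\varphi(x_i),\quad g_i\to g\qquad\Longrightarrow\qquad g\in\partial\varphi(x). \tag{2.2}$$

A feasible point $x^*$ is *stationary* for (2.1) if there is $\lambda^*$ such that
$$0\in\partial_xL(x^*,\lambda^*),\qquad\lambda_I^*\le0,\qquad c_I(x^*)^T\lambda_I^*=0. \tag{2.3}$$
For $C^1$ functions, these are the KKT conditions. In general, (2.3) implies Clarke's multiplier rule $0\in\partial f(x^*)+\sum_l\lambda_l^*\partial c_l(x^*)$.

Instead of introducing slack variables, we measure the infeasibility by
$$v(x)=\big\|\big(c_E(x),\min\{0,c_I(x)\}\big)\big\|_\infty .$$
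Given a radius $\rho>0$, let $\Pi$ be the projection onto $[-\rho,\rho]^{m_E}\times[-\rho,\infty)^{m_I}$, and put $r(x)=c(x)-\Pi(c(x))$. The inner and outer *trust cylinders* are
$$\mathcal C(\rho)=\{x:v(x)\le\rho\}=\{x:r(x)=0\},\qquad \mathcal C^+(\rho)=\{x:\|r(x)\|\le\rho\}.$$
The vector $r(x)$ is a nonexpansive function of $c(x)$, and
$$v(x)\le\rho+\|r(x)\|. \tag{2.4}$$
In particular, $\mathcal C(\rho)\subset\mathcal C^+(\rho)\subset\mathcal C(2\rho)$.

The multipliers are determined by the position of a point relative to the cylinders. For a parameter $\sigma>0$, we define
$$\lambda(x)=\frac\sigma\rho\,r(x),\qquad P(x)=f(x)+\frac{\sigma}{2\rho}\|r(x)\|^2 .$$
At $y\in\mathcal D$, the gradient of $P$ is a gradient of the Lagrangian:
$$\nabla P(y)=\nabla f(y)+\nabla c(y)^T\lambda(y). \tag{2.5}$$
The projected gradient of [20] is replaced by an element of
$$\mathcal G(x)=\operatorname{conv}\{\nabla P(y):y\in\mathcal D\cap B(x,\delta)\}.$$
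The objects $r$, $\lambda$, $P$ and $\mathcal G$ always refer to the current values of $\rho$, $\sigma$ and $\delta$.

A restoration $R(y,\rho)$ moves a point $y$ into $\mathcal C(\rho)$. The iterations are grouped into *levels*, indexed by $j$, with
$$\varepsilon_j=\varepsilon_0\beta_\varepsilon^{\,j},\qquad\rho_j=\rho_0\beta_\rho^{\,j},\qquad\delta_j=\theta_j\rho_j .$$

**Algorithm 1** Lipschitz DCI Method

1. Parameters: $\eta\in(0,\frac14]$, $\ 0<\beta_\rho<\beta_\varepsilon<1$, $\ \varepsilon_0,\rho_0,\sigma_0>0$, and a nonincreasing sequence $\theta_j\in(0,1]$ with $\theta_j\to0$.
2. Initial values: $x^0\in\mathcal C(\rho_0)$, obtained by restoration if necessary, $\sigma=\sigma_0$ and $j=k=0$.
3. **Normal Step.** If $x^k\notin\mathcal C^+(\rho_j)$, set $x^{k+1}=R(x^k,\rho_j)$, double $\sigma$ as long as $f(x^{k+1})-f(x^k)>\frac\sigma4\|r(x^k)\|$, and go to Step 7.
4. Obtain $g^k\in\mathcal G(x^k)$ from Algorithm 2, applied to $(P,x^k,\delta_j,\varepsilon_j)$.
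5. **Tangential Step.** If $\|g^k\|>\varepsilon_j$, choose $x^{k+1}$ such that
$$P(x^k)-P(x^{k+1})\ge\eta\|g^k\|\max\{\delta_j,\|x^{k+1}-x^k\|\}, \tag{2.6}$$
and go to Step 7.
6. **Cylinder Reduction.** Set $w^j=x^k$ and $x^{k+1}=R(x^k,\rho_{j+1})$, and increase $j$ by one.
7. Increase $k$ by one and go to Step 3.

Each iteration is thus a normal iteration, a tangential iteration or a reduction. Whenever Step 5 needs a point satisfying (2.6), Algorithm 2 supplies one, because its direction $u$ has norm at most one. Longer steps satisfying (2.6) are also allowed.

**Algorithm 2** Descent Step for $(\varphi,x,\delta,\varepsilon)$

1. Draw $y$ uniformly from $B(x,\delta)$. Set $g=\nabla\varphi(y)$ and $i=1$.
2. If $\|g\|\le\varepsilon$, return $g$.
3. Draw $u$ uniformly from $B\big((1-2^{-i})g/\|g\|,\,2^{-i}\big)$.
4. If $\varphi(x-\delta u)\le\varphi(x)-\eta\delta\|g\|$, return $g$ and the point $x-\delta u$.
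5. Draw $t$ uniformly from $[0,1]$ and set $\hat g=\nabla\varphi(x-t\delta u)$.
6. Replace $g$ by the shortest vector of the segment $[g,\hat g]$, increase $i$ by one, and go to Step 2.

Neither algorithm needs to know a Lipschitz constant.

## 3 Global Convergence

Our analysis rests on three hypotheses.

**Hypothesis H1** *The functions $f$, $c_E$ and $c_I$ are locally Lipschitz.*

**Hypothesis H2** *The sequence $\{x^k\}$ is bounded.*

**Hypothesis H3** *There is $\kappa>0$ such that each call $R(y,\rho)$ made by Algorithm 1 returns a point $y_c$ with $v(y_c)\le\rho$ and $\|y_c-y\|\le\kappa v(y)$.*

Hypothesis H3 is the restoration hypothesis of [20], with the slack variables eliminated. Section 3.1 gives a restoration that satisfies it whenever it terminates.

Let $\Omega$ be a closed ball whose interior contains every $B(x^k,\delta_0)$. Let $G\ge1$ be a Lipschitz constant for $f$ and for $c$ on $\Omega$, and let $f_{\rm low}=\min_\Omega f$. We denote by $\Phi_k$ the value $P(x^k)$, computed with the parameters in force at the start of iteration $k$.

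The main result, Theorem 1, follows from three lemmas. The first one, adapted from [11, 23], shows that Step 4 is well defined. A *pass* of Algorithm 2 is an execution of its Step 3 together with the steps that follow it.

**Lemma 1** *Let $\varphi$ be locally Lipschitz and differentiable on a set $\mathcal D$ of full measure, with $\|\nabla\varphi\|\le M$ on $\mathcal D\cap B(x,\delta)$. With probability one, Algorithm 2 evaluates gradients only in $\mathcal D$ and terminates. The expected number of passes is at most $69M^2/\varepsilon^2$.*

*Proof* The points $y$ and $x-t\delta u$ have absolutely continuous distributions, so they lie in $\mathcal D$ almost surely. By Fubini's theorem, for almost every $u$,
$$\int_0^1\nabla\varphi(x-t\delta u)^Tu\,dt=\frac{\varphi(x)-\varphi(x-\delta u)}{\delta}.$$
If $M\le\varepsilon$, no pass is made, so assume $M>\varepsilon$.

Consider a pass with $2^i\ge8M/\varepsilon$ in which the test of Step 4 fails. Conditionally on the past and on $u$, the identity above gives $\mathbb E[\hat g^Tu]\le\|g\|/4$. Since $\|u-g/\|g\|\|\le2^{1-i}$ and $\|g\|>\varepsilon$, it follows that $\mathbb E[\hat g^Tg]\le\|g\|^2/2$. Taking $s=\|g\|^2/(8M^2)$, we see that the new vector $g^+$ satisfies
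$$\mathbb E\|g^+\|^2\le\mathbb E\|g+s(\hat g-g)\|^2\le(1-s)\|g\|^2+4s^2M^2=\|g\|^2-\frac{\|g\|^4}{16M^2}.$$

The norm of $g$ never increases. Hence the passes that start with $\|g\|^2\in(b,2b]$ reduce $\|g\|^2$ by at most $2b$ in total, and the expected number of them of the kind just considered is at most $32M^2/b$. Summing over $b=2^l\varepsilon^2$, $l\ge0$, gives $64M^2/\varepsilon^2$. There are at most $1+\log_2(8M/\varepsilon)\le5M^2/\varepsilon^2$ other passes. □

We call an iteration *regular* if it is tangential, or if it is normal and leaves $\sigma$ unchanged. The next lemma bounds $\sigma$ and shows that the other iterations undo only a finite amount of progress. Define
$$\bar\sigma=\max\{\sigma_0,16G\kappa\},\qquad \Gamma=f(x^0)-f_{\rm low}+\frac{4G^2\kappa^2\rho_0}{\sigma_0}+\frac{2G\kappa\rho_0}{1-\beta_\rho}.$$

**Lemma 2** *Under H1–H3, an infinite run of Algorithm 1 has the following properties.*

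*(i) At all iterations, $\sigma\le\bar\sigma$.*

*(ii) A regular normal iteration of level $j$ satisfies*
$$\Phi_k-\Phi_{k+1}\ge\frac{\sigma_0}{4}\max\Big\{\rho_j,\frac{\|x^{k+1}-x^k\|}{2\kappa}\Big\}. \tag{3.1}$$

*(iii) The reduction that ends level $j$ satisfies*
$$\|x^{k+1}-x^k\|\le2\kappa\rho_j,\qquad\Phi_{k+1}\le f(w^j)+2G\kappa\rho_j. \tag{3.2}$$

*(iv) The sum of $\Phi_k-\Phi_{k+1}$ over the regular iterations is at most $\Gamma$. The sequence $\{\Phi_k\}$ converges, and every level is finite.*

*Proof* In a normal iteration, let $t=\|r(x^k)\|>\rho_j$. By (2.4) and H3,
$$\|x^{k+1}-x^k\|\le2\kappa t,\qquad f(x^{k+1})-f(x^k)\le2G\kappa t.$$
So $\sigma$ is doubled only when $\sigma<8G\kappa$, which proves (i).

Since $x^{k+1}\in\mathcal C(\rho_j)$, we have $\Phi_{k+1}=f(x^{k+1})$. If $\sigma$ is unchanged, then
$$\Phi_k-\Phi_{k+1}\ge\frac{\sigma t^2}{2\rho_j}-\frac{\sigma t}{4}\ge\frac{\sigma t}{4},$$
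which proves (ii). If $\sigma$ changes, then, in terms of its old value,
$$\Phi_{k+1}-\Phi_k\le2G\kappa t-\frac{\sigma t^2}{2\rho_j}\le\frac{2G^2\kappa^2\rho_0}{\sigma}.$$
These old values are distinct numbers of the form $2^l\sigma_0$, so the corresponding increases add up to at most $4G^2\kappa^2\rho_0/\sigma_0$.

In a reduction, $v(w^j)\le2\rho_j$ and again $\Phi_{k+1}=f(x^{k+1})$, so H3 gives (iii). As $f(w^j)\le\Phi_k$, the increases at reductions add up to at most $2G\kappa\rho_0/(1-\beta_\rho)$.

Finally, $\Phi_0=f(x^0)$ and $\Phi_k\ge f_{\rm low}$. This gives the bound $\Gamma$ and the convergence of $\{\Phi_k\}$. Each regular iteration of level $j$ reduces $\Phi_k$ by at least $\min\{\eta\varepsilon_j\delta_j,\sigma_0\rho_j/4\}$, and $\sigma$ changes finitely many times. Therefore each level is finite. □

An element of $\mathcal G(x)$ mixes gradients of Lagrangians with different multipliers. The last lemma recovers a single multiplier when the sampling ball is small relative to the cylinder. We call $\lambda$ *admissible at $x$* if $\lambda_I\le0$ and $\lambda_l=0$ for every $l\in I$ with $c_l(x)\ge0$.

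**Lemma 3** *Assume H1–H3. Let $x\in\mathcal C^+(\rho_j)$ be an iterate of level $j$, and let $g\in\mathcal G(x)$.*

*(i) The vector $\lambda(x)$ is admissible at $x$, and $\|\lambda(x)\|\le\bar\sigma$. For every $\lambda\in\mathbb R^m$,*
$$\operatorname{dist}\big(g,\partial_{\delta_j}L(\cdot,\lambda)(x)\big)\le\bar\sigma G^2\theta_j+G\|\lambda-\lambda(x)\|. \tag{3.3}$$

*(ii) If $G\theta_j\le1$, there is $\bar\lambda$, admissible at $x$, such that $\|\bar\lambda\|\le2\bar\sigma$ and*
$$g\in\partial_{\delta_j}f(x)+\sum_{l=1}^m\bar\lambda_l\,\partial_{\delta_j}c_l(x).$$

*Proof* Write $g$ as a convex combination $\sum_i\alpha_i\nabla P(y_i)$, with $y_i\in\mathcal D\cap B(x,\delta_j)$. Since $r$ is nonexpansive as a function of $c$,
$$\|\lambda(y_i)-\lambda(x)\|\le\bar\sigma G\theta_j. \tag{3.4}$$
Comparing $g$ with $\sum_i\alpha_i\nabla_xL(y_i,\lambda)$ by means of (2.5) gives (3.3). The other claims in (i) follow from the definition of $\lambda(x)$.

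For (ii), take $\bar\lambda=\sum_i\alpha_i\lambda(y_i)$. Then $\bar\lambda_I\le0$, and $\|\bar\lambda\|\le2\bar\sigma$ by (3.4). If $l\in I$ and $c_l(x)\ge0$, then $c_l(y_i)\ge-G\delta_j\ge-\rho_j$ for all $i$, so $\bar\lambda_l=0$.

For each $l$, no two of the numbers $\lambda_l(y_i)$ have opposite signs. Otherwise, $c_l$ would vary by more than $2\rho_j\ge2G\delta_j$ on $B(x,\delta_j)$. Hence $\sum_i\alpha_i\lambda_l(y_i)\nabla c_l(y_i)$ is $\bar\lambda_l$ times a convex combination of the vectors $\nabla c_l(y_i)$. □

We can now prove the main result.

**Theorem 1** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Under H1–H3, every accumulation point of $\{x^k\}$ is stationary for (2.1), with a multiplier of norm at most $\bar\sigma$.*

*Proof* By Lemma 2, the level tends to infinity with $k$. Suppose first that $x^k\to x^*$ and $g^k\to0$ along a subsequence of iterations that are not normal. On these iterations $v(x^k)\le2\rho_j$, so $x^*$ is feasible. Passing to a further subsequence, $\lambda(x^k)\to\lambda^*$ with $\|\lambda^*\|\le\bar\sigma$. Admissibility gives the sign and complementarity conditions in (2.3). From (3.3) with $\lambda=\lambda^*$, the limit $\theta_j\to0$ and (2.2), we get $0\in\partial_xL(x^*,\lambda^*)$.

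Now let $x^*$ be an accumulation point for which the conclusion fails. By the previous paragraph, there are $\tau,\gamma>0$ and $k_0$ such that $\|g^k\|\ge\gamma$ whenever $k\ge k_0$, $x^k\in B(x^*,\tau)$ and iteration $k$ is not normal. Increase $k_0$ so that, from then on, $\sigma$ is constant and $\varepsilon_j<\gamma$. Every iteration $k\ge k_0$ that starts in $B(x^*,\tau)$ is then regular, and (2.6) and (3.1) give
$$\Phi_k-\Phi_{k+1}\ge\xi\|x^{k+1}-x^k\|,\qquad\xi=\min\{\eta\gamma,\sigma_0/(8\kappa)\}.$$

Take $k\ge k_0$ with $x^k\in B(x^*,\tau/2)$. A reduction occurs later, and it cannot start in $B(x^*,\tau)$. So there is a first index $k'>k$ with $x^{k'}\notin B(x^*,\tau)$. Summing from $k$ to $k'-1$, we obtain $\Phi_k-\Phi_{k'}\ge\xi\tau/2$. Since $k$ can be taken arbitrarily large, this contradicts the convergence of $\{\Phi_k\}$. □

### 3.1 When the restoration fails

If the problem does not come with a restoration, Algorithm 2 provides one. Fix $\varepsilon_v>0$. Starting from $y$, with $\delta=\delta_j$, repeat the following until the current point lies in $\mathcal C(\rho)$: apply Algorithm 2 to $v$, with radius $\delta$ and tolerance $\varepsilon_v$; move to the returned point if there is one, and halve $\delta$ otherwise.

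**Theorem 2** *Under H1, with probability one, this procedure either returns $y_c\in\mathcal C(\rho)$ with $\|y_c-y\|\le v(y)/(\eta\varepsilon_v)$, or converges to an infeasible point $\bar y$ with $\operatorname{dist}(0,\partial v(\bar y))\le\varepsilon_v$.*

*Proof* By Lemma 1, every call of Algorithm 2 terminates almost surely. A move has length at most $\delta$ and reduces $v$ by at least $\eta\varepsilon_v\delta$. Thus the total length is at most $v(y)/(\eta\varepsilon_v)$.

If the procedure does not stop, its points converge to some $\bar y$ with $v(\bar y)\ge\rho$. Only finitely many moves are made with each radius, so $\delta$ is halved infinitely often. Each halving provides an element of $\partial_\delta v$ of norm at most $\varepsilon_v$, and (2.2) completes the proof. □

With this restoration, H3 need not be assumed. Either some restoration converges to such a point $\bar y$, or H3 holds with $\kappa=1/(\eta\varepsilon_v)$.

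### 3.2 Evaluation complexity

By an *evaluation* we mean the computation of $f$ and $c$, or of one gradient (2.5), outside the restorations.

**Theorem 3** *Suppose that H1–H3 hold, with $\Omega$ and $\kappa$ independent of the random draws. Before obtaining $w^j$, Algorithm 1 makes at most*
$$\frac{\Gamma}{\eta\varepsilon_j\delta_j}\ \text{ tangential iterations}\qquad\text{and}\qquad\frac{4\Gamma}{\sigma_0\rho_j}+\log_2\frac{\bar\sigma}{\sigma_0}\ \text{ normal iterations}.$$
*Moreover, for $\delta,\varepsilon\in(0,1]$, the following statements hold.*

*(i) Take $\varepsilon_0=\varepsilon$, $\rho_0=G\delta$ and $\theta_0=1/G$. After $\mathcal O(\delta^{-1}\varepsilon^{-3})$ expected evaluations, the method finds a point $w$ and a multiplier $\lambda$, admissible at $w$, with*
$$v(w)\le2G\delta,\qquad\|\lambda\|\le2\bar\sigma,\qquad\operatorname{dist}\Big(0,\partial_\delta f(w)+\sum_l\lambda_l\partial_\delta c_l(w)\Big)\le\varepsilon .$$

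*(ii) Take $\varepsilon_0=\theta_0=\varepsilon$ and $\rho_0=\delta$. After $\mathcal O(\delta^{-1}\varepsilon^{-4})$ expected evaluations, it finds $w$ and an admissible $\lambda$ with*
$$v(w)\le2\delta,\qquad\|\lambda\|\le\bar\sigma,\qquad\operatorname{dist}\big(0,\partial_{\varepsilon\delta}L(\cdot,\lambda)(w)\big)\le(1+\bar\sigma G^2)\varepsilon .$$

*Both cases use $\mathcal O(\delta^{-1})$ restorations. The constants depend only on $G$, $\kappa$, $f(x^0)-f_{\rm low}$, $\eta$, $\sigma_0$ and $\beta_\rho$.*

*Proof* The iteration counts follow from (2.6) and Lemma 2. In particular, at most $1+\Gamma/(\eta\varepsilon_0\delta_0)$ calls of Algorithm 2 are needed to obtain $w=w^0$.

By (2.5) and (3.4), Lemma 1 applies to each call with $M=G+G\bar\sigma(1+G\theta_0)$. Conditionally on the past, each call therefore takes $\mathcal O(\varepsilon_0^{-2})$ expected evaluations, and the total is $\mathcal O(\delta_0^{-1}\varepsilon_0^{-3})$. We have $\delta_0=\delta$ in case (i) and $\delta_0=\varepsilon\delta$ in case (ii). The properties of $w$ follow from (2.4) and from parts (ii) and (i) of Lemma 3, respectively. □

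The order in case (i) is the one obtained without constraints in [11, 23], and with inequalities only in [16].

### 3.3 The original algorithm

The argument of Theorem 1 also applies to the cylinder update of [20]. In this subsection we use the notation of that paper, with $T_k=-\Delta L_T^k\ge0$ and $N_k=\Delta L_N^k$. The Lagrangian values at the normal iterates satisfy $L_c^{k+1}=L_c^k-T_k+N_{k+1}$.

At iteration $k+1$, the bound $\rho_{\max}$ is halved if $N_{k+1}\ge\frac12(L_{ref}^k-L_c^k+T_k)$. The reference value $L_{ref}$, initially infinite, is then reset to $L_c^{k+1}$ if $N_{k+1}>T_k/2$.

Let $\zeta^k$ be the projected gradient, and let $\Delta_k$ be the trust region radius of the accepted step. We take as hypotheses the following estimates, which the analysis in [20] provides without using its conditions (3.25)–(3.27). See Lemmas 3 and 4 and Theorem 1 there, with their proofs. For some $\xi,C>0$ and all large $k$:

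- (E1) $T_k\ge\xi\|\zeta^k\|\min\big\{\|\zeta^k\|,\max\{\sqrt{\rho^k},\Delta_k\},1\big\}$.
- (E2) $N_{k+1}\le C\rho_{\max}^k$, $\ \|x_c^{k+1}-x^k\|\le C\rho^k$ and $L_c^k\ge-C$.
- (E3) $\liminf\|\zeta^k\|=0$, and every limit of $x_c^k$ along a subsequence with $\zeta^k\to0$ is stationary.

**Theorem 4** *If an infinite run of the algorithm of [20] satisfies (E1)–(E3) and $\|x^k-x_c^k\|=\mathcal O(\Delta_k)$, then every accumulation point of $\{x_c^k\}$ is stationary.*

*Proof* We first show that $\sum T_k<\infty$. If there is no reset at iteration $k+1$, then $L_c^{k+1}\le L_c^k-T_k/2$. This gives $L_{ref}^k\ge L_c^k$ by induction, and proves the claim if no reset ever occurs.

Otherwise, $\Psi_k=L_{ref}^k+L_c^k+4C\rho_{\max}^k$ is eventually finite and bounded below. There are three cases.

- Without a reset, $\Psi_{k+1}\le\Psi_k-T_k/2$.
- With a reset and no halving, $2L_c^{k+1}<L_{ref}^k+L_c^k-T_k$, so $\Psi_{k+1}\le\Psi_k-T_k$.
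- With both, $2L_c^{k+1}\le L_{ref}^k+L_c^k-2T_k+2C\rho_{\max}^k$, while the last term of $\Psi_k$ drops by $2C\rho_{\max}^k$. So $\Psi_{k+1}\le\Psi_k-2T_k$.

The claim follows.

Let $x^*$ be a nonstationary accumulation point. By (E3), there are $\tau,\gamma>0$ such that $\|\zeta^k\|\ge\gamma$ for all large $k$ with $x_c^k\in B(x^*,\tau)$, and the iterates leave this ball infinitely often. As $T_k\to0$, (E1) gives $\max\{\sqrt{\rho^k},\Delta_k\}\le T_k/(\xi\gamma)$ for these $k$, if they are large enough. Hence $\|x_c^{k+1}-x_c^k\|=\mathcal O(T_k)$. The infinitely many passages from $B(x^*,\tau/2)$ to the outside of $B(x^*,\tau)$ then contradict $\sum T_k<\infty$. □

The condition $\|x^k-x_c^k\|=\mathcal O(\Delta_k)$ restricts only the second order correction. It holds if no correction is made, and it follows from Hypothesis H4 of [20] and the boundedness of the steps when there are no inequalities. The proof allows $\rho_{\max}^k\to0$, which is the case that (3.25)–(3.27) serve to exclude.

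## 4 Convergence of the Whole Sequence

We return to Algorithm 1 and add one hypothesis. It covers, for instance, all functions built from polynomials by sums, products, maxima, minima and compositions.

**Hypothesis H4** *The functions $f$, $c_E$ and $c_I$ are semialgebraic.*

We use the following standard facts [6, 12]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A nonzero polynomial vanishes on the graph of any real semialgebraic function. Finally, a semialgebraic function of $s>0$ is, for small $s$, either zero or the sum of a convergent Puiseux series, which can be differentiated term by term.

The nonsmooth Łojasiewicz inequality of [7] concerns subgradients at a single point. The next lemma gives an inequality for combinations of gradients at nearby, possibly infeasible points, with an error that is linear in $\rho$. The idea of following a curve of almost shortest gradients comes from [18]. Estimates for $\partial_\delta f$ near minimizers, under growth assumptions, appear in [14].

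**Lemma 4** *Assume H1 and H4, and fix a closed ball $\Omega$, $\sigma>0$ and $f^*\in\mathbb R$. There are $C,s_0>0$ and $p>1$ such that*
$$|f(x)-f^*|\le C\big(\|g\|^p+\rho\big) \tag{4.1}$$
*whenever $0<\delta\le\rho$, $\ x\in\mathcal C^+(\rho)$, $\ B(x,\delta)\subset\operatorname{int}\Omega$, $\ |f(x)-f^*|\le s_0$ and $g\in\mathcal G(x)$.*

*Proof* Let $G$ be a Lipschitz constant for $f$ and $c$ on $\Omega$. A *configuration* consists of a radius $\rho>0$, a point $x\in\Omega\cap\mathcal C^+(\rho)$, points $y_0,\dots,y_n\in\mathcal D\cap B(x,\rho)\cap\operatorname{int}\Omega$, and convex weights $\alpha_0,\dots,\alpha_n$. We associate with it the vector $g=\sum_i\alpha_i\nabla P(y_i)$. By Carathéodory's theorem, it suffices to prove (4.1) for configurations. They form a semialgebraic set, on which $g$ is a semialgebraic function.

In any configuration, $\|\lambda(y_i)\|\le\sigma(1+G)$. Also, $\lambda_l(y_i)\ne0$ implies $|c_l(y_i)|\le v(y_i)\le(2+G)\rho$. Hence there is $C_0>0$, independent of the configuration, such that, for all $i$,
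$$|f(x)-f(y_i)|+\|\nabla P(y_i)\|\,\|y_i-x\|+\sum_l|\lambda_l(y_i)|\,|c_l(y_i)|\le C_0\rho. \tag{4.2}$$

Let $S$ be the set of pairs $(a,s)\in(0,1)^2$ for which some configuration satisfies
$$|f(x)-f^*|=s,\qquad\rho\le as. \tag{4.3}$$
Let $\mu(a,s)$ be the infimum of $\|g\|$ over these configurations. Select one of them, semialgebraically in $(a,s)\in S$, with $\|g\|\le\mu(a,s)+s$.

The quantities $f(x)-f(y_i)$ and $c_l(y_i)$, and the components of $y_i-x$, now form a finite list of semialgebraic functions on $S$. Each function $u$ in the list satisfies an equation $Q_u(a,s,u(a,s))=0$, where $Q_u$ is a nonzero polynomial. Let $N$ bound the degrees of these polynomials. Only finitely many values of $a$ make some $Q_u(a,\cdot,\cdot)$ vanish identically. Fix $a\in(0,1)$, different from these values, such that
$$(N+1)C_0\,a\le\tfrac12. \tag{4.4}$$

The set $\{s:(a,s)\in S\}$ either misses or contains an interval $(0,s_0]$. In the first case, $|f(x)-f^*|\le s_0$ implies $|f(x)-f^*|\le\rho/a$, and we are done. In the second, the selected configuration is a $C^1$ function of $s$ for small $s>0$. We denote derivatives with respect to $s$ by primes.

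Let $u$ be a function in the list that is not zero near $s=0$, and let $q$ be the leading exponent of its Puiseux series. In the identity $Q_u(a,s,u(s))=0$, the lowest order must be attained by two distinct monomials, say $s^{i_1}u^{l_1}$ and $s^{i_2}u^{l_2}$. Then $l_1\ne l_2$ and $q=(i_2-i_1)/(l_1-l_2)$, so $|q|\le N$. Since $su'(s)/u(s)\to q$, every function in the list satisfies
$$|s\,u'(s)|\le(N+1)|u(s)|\qquad\text{for small }s>0. \tag{4.5}$$

Because $y_i(s)\in\mathcal D$, the ordinary chain rule and (2.5) give
$$\nabla P(y_i)^Ty_i'=(f(y_i))'+\sum_l\lambda_l(y_i)(c_l(y_i))'.$$
For small $s$, we have $f(x(s))=f^*\pm s$ with a constant sign. Therefore
$$\pm1-g^Tx'=\sum_i\alpha_i\Big[\big(f(x)-f(y_i)\big)'+\nabla P(y_i)^T(y_i-x)'-\sum_l\lambda_l(y_i)\big(c_l(y_i)\big)'\Big].$$
By (4.2)–(4.5), the right-hand side has absolute value at most $(N+1)C_0\rho/s\le\frac12$. Thus $\|g\|\,\|x'\|\ge\frac12$.

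The curve $x(s)$ is bounded, so its Puiseux expansion gives $\|x'(s)\|=\mathcal O(s^{-\nu})$ for some $\nu\in(0,1)$. Hence $\|g(s)\|\ge2bs^\nu$ for some $b>0$ and all small $s$. After reducing $s_0$, we obtain
$$\mu(a,s)\ge2bs^\nu-s\ge bs^\nu\qquad\text{for }0<s\le s_0 .$$
Consequently, any configuration with $s=|f(x)-f^*|\le s_0$ satisfies $s\le\rho/a$ or $s\le(\|g\|/b)^{1/\nu}$. This proves (4.1) with $p=1/\nu$. □

As in [1, 4], the inequality leads to a bound on the length of the path. Here we apply it only at the end of each level.

**Theorem 5** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Under H1–H4, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point $x^*$ of (2.1). Moreover, there is $\beta\in(0,1)$ such that the iterates of level $j$ satisfy $\|x^k-x^*\|=\mathcal O(\beta^j)$.*

*Proof* By Lemma 2, $\sigma$ is eventually constant and $\Phi_k$ tends to some $f^*$. At $w^j$ we have $0\le P(w^j)-f(w^j)\le\bar\sigma\rho_j/2$, so $f(w^j)\to f^*$. The set $\mathcal G(w^j)$ contains a vector of norm at most $\varepsilon_j$. Applying Lemma 4 with the final value of $\sigma$, we get, for large $j$,
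$$|f(w^j)-f^*|\le C(\varepsilon_j^p+\rho_j).$$

For large $j$, level $j+1$ consists of regular iterations followed by one reduction. By (3.2), these regular iterations decrease $\Phi_k$ by at most
$$f(w^j)+2G\kappa\rho_j-f(w^{j+1})=\mathcal O(\varepsilon_j^p+\rho_j).$$
By (2.6), (3.1) and (3.2), the steps of level $j+1$ therefore have total length
$$\mathcal O\Big(\frac{\varepsilon_j^p+\rho_j}{\varepsilon_{j+1}}+\rho_{j+1}\Big)=\mathcal O(\beta^j),\qquad\beta=\max\{\beta_\varepsilon^{\,p-1},\beta_\rho/\beta_\varepsilon\}<1 .$$
Every level is finite, so summing over the levels gives the finite length and the rate. The limit is stationary by Theorem 1. □

## 5 Examples

Two problems in $\mathbb R^2$ show that our conclusions do not follow from the usual guarantees for penalty methods. Both have the objective function $f(x)=\frac12(x_1+1)^2$ and a single equality constraint.

**Example 1** Let $c(x)=x_2-|x_1|$. The only stationary point is $(-1,1)$. For the exact penalty function $f+\omega|c|$, the four vectors $(1,0)+\omega(\pm1,\pm1)$ are limits of gradients at the origin. So the origin is Clarke stationary for this function for every $\omega\ge1$. The spurious point arises from mixing multipliers of opposite signs, which the inner cylinder prevents.

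**Example 2** Let
$$c(x)=\min\{2x_2,\ x_1^2+|x_2-x_1^2|\}.$$
The feasible set is the line $x_2=0$, and $|c(x)|\ge|x_2|$, so a global error bound holds. The gradients of the pieces of $c$ are $(0,2)$, $(0,1)$ and $(4x_1,-1)$. Thus every element of $\partial_xL(0,\lambda)$ has first component $1$, and the origin is not stationary. Near the other feasible points $c(x)=2x_2$, so the only stationary point is $(-1,0)$.

Near a point $(t,t^2)$ with $t\ne0$, we have $c(x)\ge x_1^2$, with equality exactly when $x_2=x_1^2$. Hence $(t,t^2)$ is a strict local minimizer of $f+\frac\omega2c^2$ when $t+1+2\omega t^3=0$. As $\omega\to\infty$, these minimizers converge to the origin. For Lipschitz constraints, therefore, an error bound does not make the limits of the quadratic penalty method stationary. In Algorithm 1, the normal step excludes this behavior.

Setting $x_2=|x_1|$ in Example 1, and $x_2=0$ in Example 2, gives a restoration with $\kappa=1$ that leaves $f$ unchanged. Then $\Phi_k$ is nonincreasing, which bounds $x_1^k$ and $c(x^k)$, so H2 holds. By Lemma 1 and Theorem 5, Algorithm 1 converges almost surely to the solution of each problem, from any starting point.

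## 6 Conclusion

We have shown that trust cylinders give global convergence without smoothness or an assumed bound on the multipliers. With bounded iterates and short restorations, all accumulation points are stationary for locally Lipschitz problems, and the iterates converge when the problem is also semialgebraic.

The variant is a first-order method. We do not claim for it the superlinear convergence studied in [20], and we have not tested it numerically. It also remains open whether the bound $\mathcal O(\delta^{-1}\varepsilon^{-3})$ can be attained for the subdifferential of the Lagrangian itself while keeping the infeasibility of order $\delta$.
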